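# The Value of Mixing Strong and Weak Pulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many résumé reviews is an interview worth? Is there a reason to keep reviewing an applicant who is also being interviewed? In the bandit model of Schumann, Counts, Foster and Dickerson, a weak pull returns one score at cost 1, and a strong pull returns the average of $s$ scores at cost $j\le s$. We study top-$K$ selection when scores have unknown distributions on $[0,1]$. For utilities in $[1/4,3/4]$ and error probability tending to zero, we determine the optimal cost of every instance, up to a universal constant for log-concave scores and a factor $O(\log s)$ otherwise. In this regime, the largest possible saving from mixing the two pulls, relative to the better one alone, is a factor $\Theta((s/\log s)^{1/3})$. Two applicants suffice to attain it. A strong pull is guaranteed to be worth only $\Theta(\sqrt{s\log s})$ weak pulls. For log-concave scores, two kinds of pull per applicant are within a constant factor of any larger menu.

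> *"Trust, but verify." – Russian proverb*

## 1 Introduction

Why would a committee pay for both reviews and interviews? Schumann et al. [13] model an interview as the average of $s$ reviews, sold at a price $j$. Their algorithm, SWAP, tosses a coin to choose between the two. They conjecture that for some pairs $(s,j)$ this beats using either kind alone. They also ask for tighter bounds and for an extension to more kinds of pull.

For Gaussian scores of known variance, the average is a sufficient statistic. One strong pull can then be converted into $s$ weak ones, so when $j\le s$, mixing saves at most the price of one strong pull per applicant.

We show that the picture changes when the committee knows only that scores lie in $[0,1]$. An applicant whose interviews agree closely may have had rare extreme scores that cancelled within each average. Reviews rule this out cheaply. Weak pulls are then the better way to bound the *variance*, and strong pulls the better way to estimate the *mean*.

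We turn this observation into a lower bound for all algorithms (Theorem 1) and an algorithm that meets it (Theorem 2). For top-$K$ selection at high confidence, with utilities in $[1/4,3/4]$, they give the following.

- The largest gain from mixing is $\Theta((s/\log s)^{1/3})$. It persists even against a committee told the best single kind of pull for each applicant (Theorem 3). This proves a version of the conjecture that compares optimal algorithms.
- Strong pulls alone stay within a constant factor of weak pulls alone on all such instances exactly when $j=O(\sqrt{s\log s})$ (Theorem 4).
- For log-concave scores, the coin used in SWAP's experiments gains at most a constant factor, and two kinds of pull per applicant suffice up to a constant (Corollaries 5 and 6).

## 2 Related Work

SWAP builds on the CLUCB algorithm of Chen et al. [1]. Its bounds scale as $\mathbf H/s$ for strong pulls, where $\mathbf H$ is the sum of inverse squared gaps. The appendix of [13] derives them as counts of pulls. The later work [14] on tiered interviews gives cost bounds scaling with $j/s$. These analyses use a fixed sub-Gaussian parameter, so they do not see what averaging discards.

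The closest result is due to Lu, Tao and Zhang [10]. For bounded scores and one kind of pull, they show that best-arm identification takes order $\sum_a(v_a/\Delta_a^2+1/\Delta_a)\log(1/\delta)$ samples, up to doubly logarithmic terms. This is our weak-only rate. We borrow the idea of first estimating the variance from paired differences, which already appears in Dagum et al. [2]. Our elimination loop follows Even-Dar et al. [3].

Jourdan, Degenne and Kaufmann [5] study Gaussian arms of unknown variance. Their hardest alternatives have inflated variance, which gives a rate $\log(1+\Delta^2/v)$. Our strong-only rate contains a related term. Our alternative must also stay in $[0,1]$ and be hard to detect for every averaging size at once.

Other work varies costs across arms [6] or trades cost against bias [11]. Here all pulls are unbiased. Biostatisticians combine pooled and unpooled specimens to estimate means, variances and measurement errors economically [12]. We know of no earlier bound on the gain from such a combination in fixed-confidence selection.

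## 3 Problem Formulation

Logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants.

There are $n$ arms. Arm $a$ has an unknown score distribution $\nu_a$ on $[0,1]$, with mean (utility) $u_a$ and variance $v_a$. We seek a cohort of $K$ arms with the largest total utility, where $1\le K<n$.

An algorithm is *$\delta$-correct* if, on **every** such instance, it returns a suboptimal cohort with probability at most $\delta$, and it stops almost surely whenever the optimal cohort $M^*$ is unique. Our cost bounds concern instances with unique $M^*$.

An instance is *interior* if all $u_a\in[1/4,3/4]$. An arm is *regular* if $\nu_a$ is a point mass or has a log-concave density, as uniform and truncated Gaussian scores do. An instance is regular if all its arms are. The algorithm is promised neither property.

**Strong and weak pulls.** A pull of *kind* $(s,j)$, with $s\ge1$ an integer and $j\ge1$, costs $j$ and reveals only the average of $s$ fresh independent scores. A *menu* is a finite nonempty set of kinds, and a *plan* $\Pi$ gives each arm a menu $\Pi_a$. Its optimal high-confidence cost is
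$$T_\Pi(\nu)=\limsup_{\delta\to0}\ \inf\ \frac{\mathbb E_\nu[\mathit{Cost}]}{\log(1/\delta)},$$
where the infimum is over $\delta$-correct algorithms that follow $\Pi$. For $1\le j\le s$, the plans W, S and WS give every arm the weak pull $(1,1)$, the strong pull $(s,j)$, or both.

**Problem hardness.** Sort the utilities in decreasing order. The gap $\Delta_a$ is $u_a-u_{(K+1)}$ for $a\in M^*$ and $u_{(K)}-u_a$ otherwise. Fix an arm, drop its subscript, and put
$$V_0=v+\Delta,\qquad \kappa=\Delta^2/V_0,\qquad r=\max_{(s,j)\in\Pi_a}s/j.$$
Here $V_0\le1$, since $v\le\min(u,1-u)$ and $\Delta\le\max(u,1-u)$. For $w\in\{0,v\}$ define
$$F_w(V)=\max_{(s,j)\in\Pi_a}\frac1j\log\Big(1+\frac{V}{w+1/s}\Big),$$
$$R(w)=\max\Big\{r\Delta^2,\ \max_{V_0\le V\le1}\min\Big(\frac{r\Delta^2}{V},\,F_w(V)\Big)\Big\}.\tag{1}$$
The arm's *rate* is $R=R(v)$. Let $R^*=R$ if the arm is regular and $R^*=R(0)$ otherwise.

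Informally, $F_v(V)$ is the evidence per unit cost that the variance is $O(V)$. Given that bound, $r\Delta^2/V$ is the evidence per unit cost about the mean.

**Lemma 1.** *For any menu with largest averaging size $s_{\max}$, we have $R\le R^*\le3\log(1+s_{\max})R$. For $1\le j\le s$, let $\Phi=\min\{(s/j)\kappa,\ \sqrt{s/j}\,\Delta\}$. Then*
$$R_{\rm W}\asymp R^*_{\rm W}\asymp\kappa,\qquad R_{\rm S}\asymp\frac{s\Delta^2+\log(1+s\kappa)}{j},$$
$$R_{\rm WS}\asymp R_{\rm S}+\Phi,\qquad R^*_{\rm WS}\asymp R^*_{\rm S}+\Phi.$$

The new term is $\Phi$. Compare
$$\frac1\kappa=\frac v{\Delta^2}+\frac1\Delta\qquad\text{with}\qquad\frac1\Phi\asymp\frac js\cdot\frac v{\Delta^2}+\sqrt{\frac js}\cdot\frac1\Delta.$$
The variance term receives the full bulk discount $j/s$, and the other term receives its square root.

## 4 SPLIT: An Algorithm for Dividing Interview Resources

SPLIT spends about the same amount on each kind of pull. Let $J$ be the largest cost in the plan and $d$ the largest menu size.

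**Algorithm 1 (SPLIT).** For $t=1,2,\dots$, perform the following run with fresh samples and $L=\log(2(d+2)nt^3/\delta)$. Abandon the run just before any refinement that would take its cost above $2^tJ$.

1. Let $U$ be the set of all arms and $A=\emptyset$. Give every arm level 0 and $\mathit{rad}(a)=\infty$.
2. For $\epsilon=1/2,1/4,\dots$:
   - Refine each $a\in U$ until $\mathit{rad}(a)\le\epsilon$.
   - Let $k=K-|A|$. Say that $a$ *beats* $a'$ if $\hat u_a>\hat u_{a'}+2\epsilon$.
   - Simultaneously, move to $A$ every arm of $U$ that beats at least $|U|-k$ arms of $U$, and discard every arm of $U$ beaten by at least $k$ arms of $U$.
   - If $U=\emptyset$, return $A$.

*To refine arm $a$:*

1. Increase its level $\ell$ by one and set $b=2^\ell J$.
2. For each $(s,j)\in\Pi_a$, draw $m=\lfloor b/j\rfloor$ fresh pairs of pulls. Let $D_i$ be $s$ times the difference within pair $i$, and compute
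$$\bar v_{s,j}=\frac{e^{80L/m}-1}{s}\Big(1+\frac1L\sum_{i=1}^mD_i^2\Big).\tag{2}$$
3. Let $\bar v$ be the minimum of 1 and these values. Take a kind maximizing $s/j$. Its pulls contain $N=2ms$ scores. Set $\hat u_a$ to their average and $\mathit{rad}(a)=\sqrt{2\bar vL/N}+L/N$.

Equation (2) is an upper confidence bound on the variance. It remains valid when $m$ is far smaller than $L$, which is what produces the logarithm in (1).

**Example.** Suppose an applicant always receives the same score, and let $r=s/j$. About $L/V$ reviews certify that the variance is $O(V)$. For $V\ge\Delta$, interviews then locate the mean to within $\Delta$ at cost about $LV/(r\Delta^2)$. If $\sqrt r\Delta\le1$, the choice $V=\sqrt r\Delta$ balances the two at $L/(\sqrt r\Delta)$.

**Analysis.** Proofs of all results are in the appendix.

**Theorem 1.** *For any plan, any interior instance and any $\delta\le1/4$, every $\delta$-correct algorithm following the plan has*
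$$\mathbb E[\mathit{Cost}]\gtrsim\log(1/\delta)\sum_a\frac1{R_a^*}.$$

**Theorem 2.** *For any plan and any $\delta\le1/4$, SPLIT is $\delta$-correct. On any instance with unique $M^*$, writing $\Gamma=\sum_a1/R_a$,*
$$\mathbb E[\mathit{Cost}]\lesssim d\Big(nJ+\Gamma\log\frac{dn\log(3+\Gamma)}\delta\Big).$$

## 5 Comparing Pull Strategies

### 5.1 The Gain from Mixing

Let $g(x)=\sqrt{x/\log(1+x)}$, which is increasing and at least 1. Put $G(s,j)=\min\{s/j,\ g(j)\}$.

**Theorem 3.** *Let $s\ge2$ and $1\le j\le s$.*

*(a) There is a regular interior instance with two arms on which every plan allowing each arm only one of the two kinds has $T_\Pi\gtrsim G(s,j)\,T_{\rm WS}$. SPLIT with plan WS achieves this separation in expected cost for every $\delta\le1/4$ with $\log(1/\delta)\ge\sqrt{j\log(1+j)}$.*

*(b) On every regular interior instance, $\min(T_{\rm W},T_{\rm S})\lesssim G(s,j)\,T_{\rm WS}$. On every interior instance the same holds with $g(j)$ replaced by $g(j)+\log s$ in the definition of $G$.*

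*(c) Taking the supremum over $j\in[1,s]$ and all interior instances,*
$$\sup\frac{\min(T_{\rm W},T_{\rm S})}{T_{\rm WS}}\asymp\Big(\frac s{\log s}\Big)^{1/3}.$$

### 5.2 The Worth of an Interview

With Gaussian scores of known variance, the break-even price of a strong pull is $j=s$. With bounded scores it can be much lower.

**Theorem 4.** *For $s\ge2$ and $1\le j\le s$, taking the supremum over all interior instances,*
$$\sup\frac{T_{\rm S}}{T_{\rm W}}\asymp\frac{j}{\sqrt{s\log s}}.$$

### 5.3 Pull Policies and Larger Menus

**Corollary 5.** *Let $s\ge2$ and $1\le j\le s$. Consider $\delta$-correct algorithms that weak pull each arm once and thereafter, having chosen an arm, strong pull it on a fresh coin of bias $(s-j)/(s-1)$, as in [13]. On every regular interior instance,*
$$\liminf_{\delta\to0}\frac{\mathbb E[\mathit{Cost}]}{\log(1/\delta)}\gtrsim\min(T_{\rm W},T_{\rm S}).$$

**Corollary 6.** *For every plan $\Pi$ and regular interior instance, there is a subplan $\Pi'$ with at most two kinds per arm such that $T_{\Pi'}\asymp T_\Pi\asymp\sum_a1/R_a$. On other interior instances these three quantities agree up to a factor $O(\log(1+s_{\max}))$.*

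## 6 Discussion

### 6.1 Benefits

The two kinds of pull do different jobs for the same applicant. The gain in Theorem 3 does not come from screening out easy applicants: its two arms have equal gaps and equal variances.

### 6.2 Limitations

Our bounds concern the top-$K$ objective, and the separation is proved only for small $\delta$. We have not optimized constants. The lower bound, and hence the cap on the gain, assumes interior utilities. We make no claim about the largest gain near 0 or 1. The model also requires that an interview reveal only an average. If it revealed all $s$ scores, it could simulate $s$ reviews.

### 6.3 Design Choices

SPLIT divides the *budget* evenly, so about one pull in $j+1$ is strong. On regular interior instances this is optimal at high confidence, up to a constant, for every $s\ge j$. For larger menus, the best two kinds depend on the arm. SPLIT avoids having to know them at the price of the factor $d$.

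## 7 Conclusion

For top-$K$ selection with bounded scores and interior utilities, we determined how much mixing strong and weak pulls can save at high confidence. It remains open to close the logarithmic gap for individual irregular instances, and to treat extreme utilities and the diversity objective of [13] in this model.

## A Table of Symbols

| Symbol | Meaning |
|---|---|
| $u,\ v,\ \Delta$ | utility, variance and gap of an arm |
| $V_0,\ \kappa$ | $v+\Delta$ and $\Delta^2/(v+\Delta)$ |
| $r$ | largest ratio $s/j$ in the arm's menu |
| $R,\ R^*$ | rates in the upper and lower bounds |
| $J,\ d$ | largest cost and largest menu size |
| $\mathrm{KL}_k$ | KL divergence of the average of $k$ scores under $\nu$ from that under an alternative $\nu'$ |

## B Proofs

### B.1 The Rates

*Proof of Lemma 1.* For $v\le V\le1$, compare $\log(1+sV)$ with $\log(1+\frac{sV}{1+sv})$. If $sv\le1$, their ratio is at most 2. Otherwise the second is at least $\log(3/2)$. In both cases the ratio lies in $[1,3\log(1+s)]$, which proves the first claim.

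*The weak kind.* It contributes $\log(1+V/(w+1))\asymp V$ to $F_w$. For any $r\ge1$,
$$r\Delta^2+\max_{V_0\le V\le1}\min(r\Delta^2/V,\,V)\ \asymp\ r\Delta^2+\min(r\kappa,\sqrt r\Delta).$$
Indeed, the inner minimum is at most both $r\kappa$ and $\sqrt r\Delta$. If $\sqrt r\Delta\le1$, the choice $V=\max(V_0,\sqrt r\Delta)$ attains the smaller of them. Otherwise $r\Delta^2\ge\sqrt r\Delta$.

Taking $r=1$ gives the claims for W, since $\Delta^2\le\kappa\le\Delta$. Taking $r=s/j$ gives those for WS, since the maximum over kinds can be moved outside in (1).

*The strong kind.* Put $y=s\kappa$ and $z=s\Delta^2/V\in[s\Delta^2,y]$. Then $jR_{\rm S}$ is the larger of $s\Delta^2$ and $\max_z\min(z,\log(1+Q))$, where
$$Q=\frac{s^2\Delta^2}{z(1+sv)}=\frac yz\cdot\frac{sv+s\Delta}{1+sv}.$$

For the upper bound, if $z\le1$ then $z\le\min(1,y)\lesssim\log(1+y)$. If $z>1$, then $y>1$ and $Q\le\min(s^2\Delta^2,s\Delta^2/v)$. One of $s\Delta$ and $s\Delta^2/v$ is at most $2y$, so $Q\le4y^2$ and $\log(1+Q)\lesssim\log(1+y)$.

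For the lower bound we may assume $\log(1+y)\ge s\Delta^2$, and we take $z=\log(1+y)$. Since $y/\log(1+y)\ge\sqrt{1+y}$ and $s\Delta\ge y$, we get $Q\ge\sqrt{1+y}\,\min(1,y)$. Hence $\log(1+Q)\ge z/2$. ∎

### B.2 The Lower Bound

We use three standard facts.

- **(F1)** A density bounded by $M$ has variance at least $1/(12M^2)$.
- **(F2)** A log-concave density with variance $v$ is bounded by $v^{-1/2}$ [9].
- **(F3)** Log-concavity, of densities or of distributions on the integers, is preserved by convolution and by restriction to an interval.

**Lemma 2.** *Let $\nu$ be a distribution on $[0,1]$ with mean $u$ and variance $v$, and let $\Delta>0$ satisfy $u,u+\Delta\in[1/4,3/4]$. Put $w=v$ if $\nu$ is regular and $w=0$ otherwise. In each case below there is a distribution $\nu'$ on $[0,1]$, with mean above $u+\Delta$, for which the bound holds for all $k\ge1$ simultaneously.*

*(i) $\mathrm{KL}_k\le40k\kappa$.*

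*(ii) If $v\le1/128$ and $\max(v,32\Delta)\le p\le1/2$, then*
$$\mathrm{KL}_k\lesssim\frac{k\Delta^2}p+\log\Big(1+\frac p{w+1/k}\Big).$$

*Proof of (i).* By data processing, $\mathrm{KL}_k\le k\,\mathrm{KL}_1$.

If $v<4\Delta$, replace the score by 1 with probability $\lambda=\Delta/(\Delta+1/8)$. The mean rises by $\lambda(1-u)\ge\lambda(\Delta+1/4)>\Delta$, and $\mathrm{KL}_1\le-\log(1-\lambda)\le8\Delta\le40\kappa$.

If $v\ge4\Delta$, give $\nu'$ density $1+2\Delta(x-u)/v$ with respect to $\nu$. The mean rises by $2\Delta$. Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, we get $\mathrm{KL}_1\le4\Delta^2/v\le5\kappa$. ∎

*Proof of (ii).* We add rare jumps in both directions, slightly biased upward.

**Construction.** Let $I=[1/8,7/8]$. Chebyshev's inequality gives $\nu(I)\ge1/2$. Let $\xi^0$ equal $-1,0,1$ with probabilities $p/2,\,1-p,\,p/2$. With $\theta=32\Delta/p\le1$, define
$$\Pr[\xi=i]=\Pr[\xi^0=i]\,e^{\theta i}/Z,\qquad Z=1+p(\cosh\theta-1)\le1+p\theta^2\le3/2.$$
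Let $\nu'$ be the law of $X+\mathbf 1\{X\in I\}\,\xi/8$, where $X\sim\nu$ is independent of $\xi$. It is supported on $[0,1]$, and the mean rises by $\nu(I)\,p\sinh\theta/(8Z)\ge4\Delta/3$.

**Conditioning.** Reveal which of $X_1,\dots,X_k$ lie outside $I$, together with their values. This information has the same law in both models, and revealing it cannot decrease the divergence.

Suppose $N$ of the scores lie in $I$. Let $S$ be a sum of $N$ independent draws from $\nu$ conditioned on $I$. Let $Y$ and $Y^0$ be sums of $N$ independent copies of $\xi$ and $\xi^0$, independent of $S$. It suffices to bound $E_N=\mathrm{KL}(S\,\|\,S+Y/8)$ for $1\le N\le k$.

Write $\sigma^2=Np$. Then
$$\Pr[Y=i]\ge\Pr[Y^0=i]\,e^{\theta i-\theta^2\sigma^2},\qquad\theta^2\sigma^2\le1024k\Delta^2/p.\tag{3}$$
By (F3), $Y^0$ is symmetric and unimodal. Its variance is $\sigma^2$.

**All distributions.** Add an independent uniform variable on $[-1/2,1/2]$ to $Y^0$ and apply (F1). This gives $\Pr[Y^0=0]\ge(1+12\sigma^2)^{-1/2}$. The law of $S+Y/8$ dominates $\Pr[Y=0]$ times the law of $S$. So
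$$E_N\le\theta^2\sigma^2+\tfrac12\log(1+12kp).\tag{4}$$
This proves the claim whenever $kw\le1$.

**Log-concave densities.** It remains to treat regular $\nu$ with $kv>1$. By (F2), the conditional density on $I$ is at most $2/\sqrt v$, so by (F1) its variance is at least $v/48$. By (F3) and (F2), $S$ has a log-concave density $h\le\sqrt{48/(Nv)}$.

Let $x_0$ be a mode of $h$, and let $h'$ be the density of $S+Y/8$. Fix $x$ and put $z=\min(8|x-x_0|,2\sigma)$. Every integer $i$ between 0 and $z\,\mathrm{sign}(x-x_0)$ satisfies $h(x-i/8)\ge h(x)$.

Chebyshev's inequality and symmetry give $\Pr[0\le Y^0\le2\sigma]\ge3/8$. By unimodality,
$$\Pr[0\le Y^0\le z]\ge\frac38\cdot\frac{\lfloor z\rfloor+1}{\lfloor2\sigma\rfloor+1}\ge\frac38\cdot\frac z{4\sigma}.$$
For the last step, the fraction equals 1 if $2\sigma<1$, and its denominator is at most $4\sigma$ otherwise. Combining this with (3) and $2\theta\sigma\le1+\theta^2\sigma^2$,
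$$h'(x)\ge\tfrac3{16}\,e^{-1-2\theta^2\sigma^2}\min\big(1,\,4|x-x_0|/\sigma\big)\,h(x).$$

Let $W=\sigma/(4|S-x_0|)$. The bound on $h$ gives $\Pr[W\ge y]\le\sqrt{12p/v}\,/y$. Integrating this tail yields $\mathbb E\log\max(1,W)\le1+\frac12\log(1+12p/v)$. Therefore
$$E_N\le4+2\theta^2\sigma^2+\tfrac12\log(1+12p/v).$$
Since $kv>1$ and $p\ge v$, we have $p/(v+1/k)\ge p/(2v)\ge1/2$. So the first and last terms are both $O(\log(1+p/(v+1/k)))$. ∎

*Proof of Theorem 1.* Fix $a\notin M^*$. The case $a\in M^*$ follows by the reflection $x\mapsto1-x$. Here $u+\Delta=u_{(K)}\le3/4$, so Lemma 2 applies, and $R^*=R(w)$ for its $w$. We claim that one of its alternatives satisfies
$$\mathrm{KL}_k\lesssim jR^*\quad\text{for all }(s,j)\in\Pi_a\text{ and all }k\le s.\tag{5}$$
Both bounds in Lemma 2 increase with $k$, so it suffices to check them at $k=s$. Put $V=r\Delta^2/(2R^*)\le1/2$.

- If $V\le V_0$ or $V_0\ge1/128$, then $r\kappa\le128R^*$, and part (i) gives (5).
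- Otherwise $V$ is admissible in (1) and $r\Delta^2/V>R^*$, which forces $F_w(V)\le R^*$. Take $p=\min(1/2,32V)$. It satisfies the hypotheses of part (ii) and lies in $[V,32V]$. The resulting bound is $O(s\Delta^2/V+jF_w(V))=O(jR^*)$.

Replacing $\nu_a$ by $\nu'$ makes $M^*$ suboptimal. Let $N_{s,j}$ count the pulls of $a$ of kind $(s,j)$. The change-of-measure inequality [4, 7] states that, for any event $\mathcal E$ determined by a bounded number of pulls,
$$\sum_{(s,j)\in\Pi_a}\mathbb E[N_{s,j}]\,\mathrm{KL}_s\ge\mathrm{kl}\big(\Pr[\mathcal E],\Pr{}'[\mathcal E]\big).$$
Here $\mathrm{kl}$ is binary relative entropy and $\Pr'$ refers to the modified instance. Take $\mathcal E$ to be "returns $M^*$ within $t$ pulls" and let $t\to\infty$. This gives
$$\sum_{(s,j)\in\Pi_a}\mathbb E[N_{s,j}]\,\mathrm{KL}_s\ge\mathrm{kl}(1-\delta,\delta)\gtrsim\log(1/\delta).\tag{6}$$
By (5), the expected spending on $a$ is $\gtrsim\log(1/\delta)/R^*_a$. Sum over the arms. ∎

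### B.3 SPLIT

**Lemma 3.** *For all $m,s\ge1$ and $L>0$, the quantity (2) satisfies $\Pr[\bar v_{s,j}<v]\le e^{-L}$.*

*Proof.* Put $\tau=sv$, which we may assume is positive. Each $D_i$ is distributed as a sum $D$ of $s$ i.i.d. symmetric variables in $[-1,1]$, each of variance $2v$. Thus $\mathbb ED^2=2\tau$ and $\mathbb ED^4\le2\tau+12\tau^2$. We first show that
$$\mathbb Ee^{-\theta D^2}\le(1+\theta\tau)^{-1/40}\qquad(0<\theta\le1).\tag{7}$$
Let $z=\theta\tau$.

- If $z\le1/12$, then $e^{-x}\le1-x+x^2/2$ bounds the left side by $1-z+6z^2\le e^{-z/2}$.
- If $1/12\le z\le4$, monotonicity in $\theta$ bounds it by $e^{-1/24}\le5^{-1/40}$.
- If $z\ge4$, use the Berry–Esseen theorem, whose constant for i.i.d. sums is below $1/2$ [8]. The distribution function of $D$ is within $1/(2\sqrt{2\tau})$ of that of $\mathcal N(0,2\tau)$. The function $e^{-\theta x^2}$ is a mixture of indicators of intervals. So the left side is at most $(1+4z)^{-1/2}+(2\tau)^{-1/2}\le1.21/\sqrt z\le(1+z)^{-1/4}$.

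Now let $q=e^{80L/m}-1$. If $\tau\le q$, then $\bar v_{s,j}\ge v$ surely. Otherwise take $\theta=q/\tau$. The event $\bar v_{s,j}<v$ implies $\theta\sum_iD_i^2<L$. By Markov's inequality and (7), this has probability at most $e^L(1+q)^{-m/40}=e^{-L}$. ∎

**Lemma 4.** *A refinement with $b\ge10^6L/R$ gives $\mathit{rad}(a)\le\Delta/8$ with probability at least $3/4$.*

*Proof.* Each kind has $m\ge b/(2j)$, so $N\ge rb$. We find $V\in[V_0,1]$ such that $R\le r\Delta^2/V$ and $\Pr[\bar v\le1281V]\ge3/4$.

If $R=r\Delta^2$, take $V=1$. Otherwise take the maximizing $V$ in (1) and a kind $(s,j)$ attaining $F_v(V)$. Put $Q=V/(v+1/s)$. Since $\log(1+Q)\ge jR$, we have $x:=80L/m\le\log(1+Q)$. Hence $e^x-1\le Q$ and $(e^x-1)m/L\le80e^x\le80(1+Q)$.

With probability at least $3/4$, Markov's inequality gives $\sum_iD_i^2\le8msv$. In that case
$$\bar v\le Q/s+640(1+Q)v\le1281V,$$
because $Q/s$, $v$ and $Qv$ are each at most $V$.

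Finally, $L/N\le10^{-6}\Delta^2/V$ and $V\ge\Delta$. So $\mathit{rad}(a)\le(\sqrt{2562\cdot10^{-6}}+10^{-6})\Delta\le\Delta/8$. ∎

*Proof of Theorem 2.* Fix run $t$, and draw the samples for every arm and level in advance. A refinement at level $\ell$ costs between $2^\ell J$ and $2d\,2^\ell J$, so the run uses only levels $\ell\le t$.

**Correctness.** Bernstein's inequality gives $|\hat u_a-u_a|\le\sqrt{2v_aL/N}+L/N$ except with probability $2e^{-L}$. By Lemma 3 and a union bound, $|\hat u_a-u_a|\le\mathit{rad}(a)$ holds for all arms and all levels up to $t$, except with probability $nt(d+2)e^{-L}=\delta/(2t^2)$. Call the run *good* if it holds. The failure probabilities sum to less than $\delta$.

In a good run, an arm beats only arms of strictly smaller utility. Fix any optimal cohort $M$. We show that $A\subseteq M\subseteq A\cup U$ is preserved. Under this invariant, $U$ contains $k$ members of $M$ and $|U|-k$ nonmembers. A nonmember can beat only other nonmembers, so it is not accepted. A member can be beaten only by other members, so it is not discarded. Thus any output of a good run is optimal.

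**Cost.** Let $M^*$ be unique and the run good. An arm with $\Delta_a>4\epsilon$ beats, or is beaten by, every arm of $U$ on the other side of the cutoff. It therefore leaves $U$ in round $\epsilon$. So $a$ is refined only in rounds with $\epsilon\ge\Delta_a/8$. It is never refined beyond the first level $\ell_a$ whose radius is at most $\Delta_a/8$.

Levels are independent, so Lemma 4 gives $\mathbb E[2^{\ell_a}J]\lesssim J+L/R_a$. Let $C=4d\sum_a2^{\ell_a}J$, so that $\mathbb EC\lesssim d(nJ+\Gamma L)$. A good run returns whenever $C\le2^tJ$. By Markov's inequality, once $2^tJ\ge8\,\mathbb EC$, the run returns with probability at least $1-1/8-\delta/2\ge3/4$.

Now $L=\log(2(d+2)n/\delta)+3\log t$, and $2^t\ge B\log t$ holds once $2^t$ exceeds a constant times $B\log\log(16+B)$. So the condition above holds for all $t\ge t_0$, where
$$2^{t_0}J\lesssim d\Big(nJ+\Gamma\log\frac{dn\log(3+\Gamma)}\delta\Big).$$
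Runs are independent, so the expected total cost is at most $2^{t_0+1}J+\sum_{i\ge1}4^{-i}2^{t_0+i}J=3\cdot2^{t_0}J$. In particular, SPLIT stops almost surely. ∎

### B.4 Comparing Pull Strategies

For plans with at most two kinds per arm and interior instances, Theorems 1 and 2 give
$$\sum_a1/R_a^*\ \lesssim\ T_\Pi\ \lesssim\ \sum_a1/R_a.\tag{8}$$
We also use the following inequality, valid for $x,y>0$ and $t\ge1$:
$$\min(y,\sqrt{tx})\lesssim g(t)\,\big(x+\log(1+y)\big).\tag{9}$$
If $y\le t^{1/3}$, it follows from $y\le(1+y)\log(1+y)$ and $1+t^{1/3}\lesssim g(t)$. Otherwise $\log(1+y)\ge\frac13\log(1+t)$, and the AM–GM inequality gives $x+\log(1+y)\ge2\sqrt{x\log(1+t)/3}$.

*Proof of Theorem 3.* Write $r=s/j$ and $g=g(j)$.

(a) Take $K=1$ and $\Delta=1/(4g\sqrt r)$. Let the two arms be uniform on intervals of half-width $1/(4\sqrt g)$ centered at $1/2$ and $1/2+\Delta$. Both intervals lie in $[0,1]$, and the instance is regular and interior. For both arms,
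$$v=\frac1{48g},\qquad\kappa\asymp\frac1{rg},\qquad\Phi\asymp\frac1g,\qquad s\Delta^2=\frac{\log(1+j)}{16},\qquad s\kappa\le\frac{s\Delta^2}v=\frac{3j}g\le3j.$$
Lemma 1 gives
$$1/R_{\rm W}\asymp rg,\qquad1/R_{\rm S}\asymp g^2,\qquad1/R_{\rm WS}\asymp g.$$
By Theorem 1, any plan with one kind per arm costs $\gtrsim g\min(r,g)\log(1/\delta)$. By Theorem 2, SPLIT costs $\lesssim j+g\log(\log(3+g)/\delta)$. This is $O(g\log(1/\delta))$ when $\log(1/\delta)\ge j/g=\sqrt{j\log(1+j)}$.

(b) A strong pull can be simulated by $s$ weak pulls, so $T_{\rm W}\le r\,T_{\rm WS}$.

For each arm, $j\Phi=\min(s\kappa,\sqrt{j\cdot s\Delta^2})$. So (9) with $t=j$ gives $\Phi\lesssim gR_{\rm S}$. By Lemma 1, $R^*_{\rm WS}\lesssim gR_{\rm S}$ for regular arms and $R^*_{\rm WS}\lesssim(g+\log s)R_{\rm S}$ for all arms. Now (8) bounds $T_{\rm S}/T_{\rm WS}$ by the same factors.

(c) Let $j_0=s^{2/3}\log^{1/3}(1+s)\in[1,s]$. Both $s/j_0$ and $g(j_0)$ are $\asymp(s/\log s)^{1/3}$. Since $s/j$ decreases in $j$ and $g(j)$ increases, this is the order of $\max_jG(s,j)$. Part (a) gives the lower bound. Part (b) gives the upper bound, because $\log s\lesssim(s/\log s)^{1/3}$. ∎

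*Proof of Theorem 4.* We have $s\kappa\le s\Delta=\sqrt{s\cdot s\Delta^2}$. So (9) with $t=s$ gives $s\kappa\lesssim g(s)\,jR_{\rm S}$, that is, $R^*_{\rm W}\lesssim jR_{\rm S}/\sqrt{s\log s}$. The upper bound follows from (8).

For the lower bound, take $K=1$ and point masses at $1/2$ and $1/2+\Delta$, with $\Delta=1/(4g(s))$. Then $R_{\rm W}\asymp\Delta$ and $R^*_{\rm S}=R_{\rm S}\lesssim(\log s)/j$. By (8), $T_{\rm S}/T_{\rm W}\gtrsim j\Delta/\log s\asymp j/\sqrt{s\log s}$. ∎

*Proof of Corollary 5.* If $s/j<2$, Theorem 1 and (8) bound the limit inferior below by a constant times $T_{\rm WS}\ge T_{\rm W}/2$.

Otherwise the coin has bias at least $1/2$. Let $B_a$ be the expected number of strong pulls of arm $a$. Its expected number of weak pulls is at most $B_a+1$. Use the alternative from (5) for plan S, which has both $\mathrm{KL}_1$ and $\mathrm{KL}_s$ of order at most $jR_{{\rm S},a}$. Inequality (6), applied to both kinds, gives $(2B_a+1)\,jR_{{\rm S},a}\gtrsim\log(1/\delta)$. The cost is at least $\sum_ajB_a$, so the limit inferior is $\gtrsim\sum_a1/R_{{\rm S},a}\gtrsim T_{\rm S}$. ∎

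*Proof of Corollary 6.* For each arm, keep a kind maximizing $s/j$ and a kind attaining $F_v(V)$ at a maximizing $V$ in (1). This leaves $R_a$ unchanged. Theorem 1 for $\Pi$ and Theorem 2 for $\Pi'$ give
$$\sum_a1/R_a^*\lesssim T_\Pi\le T_{\Pi'}\lesssim\sum_a1/R_a.$$
The two sums are equal on regular instances. In general they differ by at most the factor $3\log(1+s_{\max})$ from Lemma 1. ∎
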